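# Sample Complexities of S-Rectangular Distributionally Robust Reinforcement Learning with Unobserved Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

S-rectangular models are used in distributionally robust reinforcement learning (DR-RL) to describe an adversary who shifts the law of the system noise without seeing the controller's current action. Existing generative-model results for divergence-based sets concern a surrogate, in which divergences are summed over actions. We study the motivating model itself, with the dynamics and the noise hidden inside a simulator. Let $H$ be the effective horizon and $\varepsilon$ the target accuracy.

With a standard generative model, the optimal policy cannot be learned. We determine the largest value that can be certified and, for Cressie–Read sets, the minimax cost of certifying it up to logarithms. For every $f$-divergence, this value is at most $\varepsilon$ above the SA-rectangular value at a radius smaller by a factor $O(\log(H/\varepsilon))$.

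We then let the simulator run $m$ actions on the same noise draw. For Cressie–Read sets, including $\chi^2$, and large action spaces, an $\varepsilon$-optimal policy can be learned if and only if $m\gtrsim H^{3/2}/\varepsilon$. Above this threshold the sample complexity is $\exp(\Theta(H^3/(m\varepsilon^2)))$, up to polynomial factors. For KL sets of radius $\rho$, the threshold is $\Theta(\rho H^2/\varepsilon)$.

## 1 Introduction

A policy trained in a simulator is usually deployed under different conditions. DR-RL protects against this by optimizing the worst-case value over a set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). Under SA-rectangularity, the adversary chooses a separate perturbation for each action. S-rectangularity (Wiesemann et al., 2013) allows these perturbations to be tied together.

Li, Wang and Si (2025) motivate S-rectangularity by inventory control. The demand distribution may shift, but it should not react to today's order. They prove the bound $\widetilde O(|\mathcal S||\mathcal A|H^4\mathfrak p_\wedge^{-1}\varepsilon^{-2})$, where $\mathfrak p_\wedge$ is the smallest positive transition probability. Their set, like that of Yang et al. (2022), bounds the sum of the divergences over actions by $|\mathcal A|\rho$.

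That set covers every noise shift of size $\rho$, but it also contains the SA-rectangular set of radius $\rho$. These results therefore leave open whether a learner can benefit from the adversary's ignorance of the action. The following example shows the difficulty.

**Example 1 (Dual sourcing).** Each day a firm orders from one of three suppliers. Suppliers 1 and 2 each deliver with probability $1/2$, and a delivery earns 1. Supplier 3 earns $1/4$ for sure. The adversary may shift the law of the weather by $\chi^2$-divergence 1, which is enough to make an event of probability $1/2$ certain.

If suppliers 1 and 2 fail in the same weather, the adversary can make both fail, and supplier 3 is optimal. If they fail in opposite weather, choosing between them with a fair coin earns $1/2$ under every shift. The two systems have the same transition kernel, yet every stationary policy loses at least $1/8$ per day in one of them.

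The robust value thus depends on the joint law of the outcomes of all actions, which we call the *coupling*. We ask how much can be guaranteed without observing the coupling, and how much of it must be observed to act optimally. For the second question we allow $m$ actions to be run on one noise draw, as with common random numbers or parallel trials exposed to the same shock. Table 1 summarizes the answers.

| Ref. | Adversary | Access | Result |
|---|---|---|---|
| Li et al. (2025) | Summed budget, KL or $f_k$ | Generative model | $\widetilde O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^4/(\mathfrak p_\wedge\varepsilon^2))$ |
| Wang et al. (2025) | Action-unaware, $f_k$ | Known dynamics, observed noise | Error $\widetilde\Theta(n^{-1/\bar k})$ |
| Theorems 1–2 | Action-unaware, any $f$ | Generative model | Exact certifiable value; at most a logarithmic gain in radius over SA |
| Theorem 3 | Action-unaware, $f_k$ | Generative model | Certification costs $\widetilde\Theta(\lvert\mathcal S\rvert\lvert\mathcal A\rvert(H^2/\varepsilon)^{\bar k})$ |
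| Theorem 4 | Action-unaware, KL | $m\ge2$ actions per draw | Threshold $m\asymp\rho H^2/\varepsilon$ |
| Theorem 5 | Action-unaware, $f_k$ | $m$ actions per draw | Threshold $m\asymp H^{3/2}/\varepsilon$; cost $e^{\Theta(H^3/(m\varepsilon^2))}$ up to polynomial factors |

*Table 1: Results for divergence-based S-rectangular models. Here $\bar k=\max\{k/(k-1),2\}$.*

The main technical step is the horizon dependence in Theorem 5. Approximating a Bellman update by a polynomial of degree $m$ on $[0,H]$ loses $H/m$ per step, and so leads to $m\asymp H^2/\varepsilon$. To do better, we construct a randomized mean estimator whose output law is a low-degree polynomial in the input law and whose error adapts to the variance. The construction uses an operator from quantum mean estimation, but our algorithms are classical.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 give the results for the generative model and for common random numbers. Section 6 presents hard instances.

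## 2 Literature Review

**SA-rectangular DR-RL:** Near-matching bounds are known for $\chi^2$ sets (Shi et al., 2023) and, in a range of regimes, for KL sets (Y. Wang et al., 2026). The coupling plays no role in these models.

**S-rectangular DR-RL:** Yang et al. (2022) and Li et al. (2025) treat summed divergences, and Lu et al. (2026) treat average rewards. Clavier et al. (2024) treat $L_p$ sets. All of these sets are functions of the nominal kernel. Our adversary is the current-action-unaware adversary of Wang et al. (2025). They assume known dynamics and observed noise, which together reveal the coupling.

**Couplings:** It is well known that a transition kernel does not identify counterfactuals (e.g., Oberst and Sontag, 2019). Lemma 1 applies two classical facts. Binary experiments form a lattice in the order of Blackwell (1953), as discussed by Bertschinger and Rauh (2014). Comonotone sums are largest in convex order (Meilijson and Nádas, 1979).

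**Learning from replicates:** Duchi et al. (2020) estimate a one-step robust loss from $n$ units with $m$ replicates each, with error $O(n^{-1/2}+m^{-1/2})$. For binomial mixing distributions, Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/m$ and $1/\sqrt{m\log n}$. Their moment-matching theory is the precedent for the dependence on $\varepsilon$ in Section 5. The new features there are the horizon dependence, which separates KL from $f_k$, and the optimization over randomized policies.

**Techniques:** The operator in Lemma 2 is due to Kothari and O'Donnell (2023), and the link between quantum algorithms and polynomials to Beals et al. (2001). The scale $H^{3/2}/\varepsilon$ also appears in quantum RL (D. Wang et al., 2021). We use the total-variance idea of Azar et al. (2013), the monotone updates of Sidford et al. (2018), and the leave-one-out argument of Agarwal et al. (2020).

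## 3 Learning S-Rectangular Robust MDPs with Unobserved Noise

### 3.1 Markov Decision Processes and Couplings

Let $\mathcal S$ and $\mathcal A$ be finite. The reward $R:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$ and the discount factor $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$. Policies are stationary and randomized. The state evolves as $S_{t+1}=F(S_t,A_t,\xi_t)$, where $F$ is unknown and the noise $\xi_t$ is unobserved.

At a state $s$, put $Y_a=F(s,a,\xi)$. The *coupling* $J_s\in\Delta(\mathcal S^{\mathcal A})$ is the nominal law of $Y=(Y_a)_a$. Its marginals form the nominal kernel $\overline P_{s,a}$. When $s$ and a value vector $v$ are clear, we write
$$w(a,s')=R(s,a,s')+\gamma v(s').$$
If $v$ takes values in $[0,H]$, so does $w$.

### 3.2 Robust MDPs and S-Rectangularity

Given convex compact sets $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$, define
$$\mathcal T^\pi v(s)=\min_{Q\in\mathcal P_s}\sum_a\pi(a|s)E_{Q_a}w(a,\cdot),\qquad \mathcal T^*v=\max_\pi\mathcal T^\pi v .$$
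These are monotone $\gamma$-contractions. Their fixed points are the worst-case value $V^\pi$ and the optimal robust value $V^*$. A worst-case kernel and an optimal policy exist, simultaneously for all initial states (Wiesemann et al., 2013).

Let $f:[0,\infty)\to\mathbb R$ be convex and continuous with $f(1)=0$. For $q\ll p$, put $D_f(q\|p)=E_pf(dq/dp)$. Every divergence constraint below includes absolute continuity. Fix $\rho>0$.

**Definition 1 (Action-unaware adversary).** Let $\mathcal B(J_s)=\{K:D_f(K\|J_s)\le\rho\}$. The set $\mathcal P_s(J)$ consists of the vectors of marginals $(K_a)_a$ with $K\in\mathcal B(J_s)$. Its operators and values carry the subscript $J$.

This is exactly the set obtained by shifting the law of $\xi$ by divergence at most $\rho$. One inclusion is data processing. For the other, reweight $\xi$ by $(dK/dJ_s)(Y)$.

The SA-rectangular set requires $D_f(Q_a\|\overline P_{s,a})\le\rho$ for each $a$. We denote its values by $V_{\mathrm{SA},\rho}$.

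The KL divergence has $f(t)=t\log t$. For $k>1$, the Cressie–Read divergence has $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. We put
$$k^*=\frac k{k-1},\qquad\bar k=\max\{k^*,2\},\qquad\Lambda=(1+k(k-1)\rho)^{1/k}.$$
A density $L$ lies in the $f_k$ ball exactly when $\|L\|_k\le\Lambda$. In statements about $f_k$, the positive constants $c,C$ depend only on $k$ and $\rho$.

### 3.3 Simulators and Sample Complexity

**Definition 2 ($m$-simulator).** A query names a state $s$ and at most $m$ actions. The simulator draws a fresh $Y\sim J_s$ and returns $Y_a$ for the named actions. Queries may be chosen adaptively. The case $m=1$ is the generative model.

**Definition 3.** $N_m(\varepsilon)$ is the least $N$ with the following property. For every $R$, some algorithm makes at most $N$ queries and, for every $J$, returns $\hat\pi$ with $V_J^{\hat\pi}\ge V_J^*-\varepsilon$ with probability at least $3/4$. If there is no such $N$, then $N_m(\varepsilon)=\infty$.

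Throughout, $0<\varepsilon<H$.

## 4 Sample Complexity Bounds for the Generative Model

### 4.1 The Sharp Uncertainty Set

For $t>0$, let $h_t(q\|p)=\sum_x(q(x)-tp(x))_+-(1-t)_+$. Taylor's formula gives $D_f=\int_0^\infty h_t\,f''(dt)$. Define
$$\mathcal P_s^\vee=\Big\{Q:\int_0^\infty\max_ah_t(Q_a\|\overline P_{s,a})\,f''(dt)\le\rho\Big\}.$$
This set is convex, and it is closed by Fatou's lemma. Moving the maximum outside the integral gives the larger SA-rectangular set. The operators and values of $\mathcal P^\vee$ carry the subscript $\vee$.

**Lemma 1.** (a) $\mathcal P_s^\vee$ is the union of $\mathcal P_s(J)$ over all couplings $J$ with marginals $\overline P$.

(b) Let $F_a$ be the distribution function of $w(a,\cdot)$ under $\overline P_{s,a}$. Let $\mathcal L$ be the set of nonincreasing probability densities $\ell$ on $[0,1]$ with $\int f(\ell)\le\rho$. Then
$$\mathcal T_\vee^\pi v(s)=\inf_{\ell\in\mathcal L}\sum_a\pi(a|s)\int_0^1\ell(u)F_a^{-1}(u)\,du. \tag{4.1}$$
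For each $v$, there is a coupling $J(v)$ with marginals $\overline P$ such that $\mathcal T^\pi_{J(v)}v=\mathcal T_\vee^\pi v$ for all $\pi$.

Call an algorithm *sound* if, for every coupling $J$, its output $(\hat\pi,\underline v)$ satisfies $V_J^{\hat\pi}\ge\underline v$ with probability at least $1-\eta$.

**Theorem 1.** Every coupling $J$ with marginals $\overline P$ satisfies $V_J^\pi\ge V_\vee^\pi$ for all $\pi$, and one such coupling satisfies $V_J^*=V_\vee^*$. Consequently, every sound algorithm that uses a generative model has $\underline v\le V_\vee^*$ with probability at least $1-\eta$, whatever the true coupling.

### 4.2 Comparison with SA-Rectangularity

In Example 1, the true robust reward can stay at $1/2$ per day for every radius. The certifiable benefit of S-rectangularity is far smaller.

**Theorem 2.** Let $\kappa=4\lceil\log_2(H^2/\varepsilon)\rceil$. For every $f$, every $\rho$, every MDP and every policy $\pi$,
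$$V^\pi_{\mathrm{SA},\rho}\le V_\vee^\pi\le V^\pi_{\mathrm{SA},\rho/\kappa}+\varepsilon .$$
The same inequalities hold for the optimal values.

The factor $\kappa$ does not depend on $|\mathcal S|$, $|\mathcal A|$, $f$ or $\mathfrak p_\wedge$. Section 6.1 shows that a factor of order $\log(1/\varepsilon)$ is necessary.

### 4.3 The Empirical Bellman Estimator

Draw $n$ samples from each $\overline P_{s,a}$. Define $\hat{\mathcal T}^\pi_\vee$ by (4.1) with the empirical kernel. Let $\hat v$ be the fixed point of $\max_\pi\hat{\mathcal T}_\vee^\pi$, and let $\hat\pi$ attain the maximum at $\hat v$.

**Theorem 3.** Let $\tau=n^{-1}\log(2|\mathcal S|^2|\mathcal A|(n+1)/\eta)$. For general $f$, let $\omega=\sqrt{2\tau/\mathfrak p_\wedge}$. For $f_k$, one may instead take $\omega=(2\Lambda^{k^*}\tau)^{1/\bar k}$. With probability at least $1-\eta$,
$$\|\hat v-V_\vee^*\|_\infty\le2H^2\omega,\qquad\|\hat v-V_\vee^{\hat\pi}\|_\infty\le2H^2\omega .$$
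Conversely, let $f=f_k$, $|\mathcal S|\ge2$, $\gamma\ge1/2$ and $\varepsilon\le cH$. Estimating $V_\vee^*$ within $\varepsilon$ with probability $3/4$ requires $c|\mathcal S||\mathcal A|(H^2/\varepsilon)^{\bar k}$ generative-model queries in the worst case.

**Remark 1.** The output $(\hat\pi,\hat v-2H^2\omega)$ is therefore sound. Its certificate is within $4H^2\omega$ of the limit set by Theorem 1.

The results of this section are proved in Appendix A.

## 5 Sample Complexity Bounds with Common Random Numbers

We now ask for a policy that is near-optimal under the true coupling.

### 5.1 The Kullback–Leibler Uncertainty Set

**Proposition 1.** Let $m\ge2$. Suppose that at every state, $J$ and $J'$ have the same marginal on each set of at most $m$ actions. Under the KL divergence, $\|V_J^\pi-V_{J'}^\pi\|_\infty\le12\rho H^2/m$ for all $\pi$.

**Theorem 4.** Consider the KL divergence with any $\rho>0$.

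1. Let $\gamma\ge1/2$, $\varepsilon\le H/200$, $|\mathcal S|\ge4$ and $|\mathcal A|\ge\rho H^2/(100\varepsilon)$. If $m\le\rho H^2/(800\varepsilon)$, then $N_m(\varepsilon)=\infty$.
2. If $m\ge\max\{2,48\rho H^2/\varepsilon\}$, then $N_m(\varepsilon)<\infty$.

The proofs are in Appendix B.

### 5.2 The $f_k$-Divergence Uncertainty Set

Here the relevant scale is
$$m_\star=H^{3/2}/\varepsilon .$$
The gain of $\sqrt H$ over the KL case comes from the next lemma. For comparison, the law of an average of $T$ samples is also a polynomial of degree $T$, but its error is of order $\sigma/\sqrt T$.

**Lemma 2 (Polynomial mean estimator).** Let $r\ge2$ be even, $T\ge1$ an integer, $\tau>0$, and $\mathcal X\subset[0,H]$ finite. There are a set $G\subset[0,H]$ with $|G|\le4T(1+H/\tau)$ and polynomials $(q_z)_{z\in G}$ of degree at most $C_rT$ with the following property. For every $\theta\in\Delta(\mathcal X)$, with mean $\mu$ and standard deviation $\sigma$, the numbers $q_z(\theta)$ form a probability vector, and
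$$\Big(\sum_{z\in G}q_z(\theta)|z-\mu|^r\Big)^{1/r}\le C_r\frac\tau T\Big(1+\frac\sigma\tau\Big)^{3/2}.$$
The constant $C_r$ depends only on $r$.

We use the lemma to find an approximate best response for the adversary. Put $\alpha=\varepsilon/(9H^2)$. For $\pi\in\Delta(\mathcal A)$, let $E_{\pi,K}$ denote expectation over independent $a\sim\pi$ and $Y\sim K$, with $w=w(a,Y_a)$. Define
$$\mathcal E^\pm_{\pi,K}=\pm\frac1\alpha\log E_{\pi,K}e^{\pm\alpha w},\qquad\mathcal T_\pm^\pi v(s)=\min_{K\in\mathcal B(J_s)}\mathcal E^\pm_{\pi,K}.$$

**Proposition 2.** Let $m\ge Cm_\star$, and fix $s$, $v\in[0,H]^{\mathcal S}$ and $\pi\in\Delta(\mathcal A)$. Using $C|\mathcal A|m_\star^Ce^{Cm_\star^2/m}\log(2|\mathcal A|/\eta)$ queries, one can compute $\hat x\in[e^{-1},1]^{\mathcal A}$ such that, with probability at least $1-\eta$, some $K\in\mathcal B(J_s)$ satisfies
$$\max_a\big|\hat x(a)-E_Ke^{-\alpha w(a,Y_a)}\big|\le\alpha^2/3,\qquad\mathcal E^-_{\pi,K}\le\mathcal T_+^\pi v(s)+\alpha H .$$

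**Theorem 5.** Consider the $f_k$-divergence with any $k>1$ and $\rho>0$.

1. Let $\gamma\ge1/2$, $\varepsilon\le cH$, $|\mathcal S|\ge4$ and $|\mathcal A|\ge Cm_\star^2$. Then $N_m(\varepsilon)=\infty$ for $m\le cm_\star$, and for every $m$,
$$N_m(\varepsilon)\ge\frac12\exp\Big(\frac{cH^3}{m\varepsilon^2}\Big).$$
2. Let $m\ge Cm_\star$. An algorithm returns an $\varepsilon$-optimal policy and an $\varepsilon$-accurate estimate of $V_J^*$, with probability at least $1-\eta$, using at most
$$C|\mathcal S||\mathcal A|\,m_\star^C\exp\Big(\frac{CH^3}{m\varepsilon^2}\Big)\log^2\frac{2|\mathcal S||\mathcal A|}\eta$$
queries.

**Remark 2.** There are three regimes. Learning is impossible when $m\ll m_\star$. It is possible, at a cost superpolynomial in $m_\star$, when $m_\star\ll m\ll m_\star^2/\log m_\star$. It has polynomial cost when $m\gtrsim m_\star^2/\log m_\star$. Neither boundary grows with $|\mathcal S|$ or $|\mathcal A|$.

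Appendix C proves Lemma 2, Proposition 2 and the upper bound. Appendix D proves the lower bound.

## 6 Hard Instances

### 6.1 The Logarithm in Theorem 2 Is Necessary

Take $f_2$ and $\rho=1/2$, so that the ball is $\chi^2\le1$. Let $n\ge12$. From the initial state, action $j\in\{1,\dots,n\}$ leads to a state $b$ with probability $p_j=4^{-j}$, and otherwise to a second state. Both are absorbing with reward zero. The first transition pays $1/2-\delta X_j\in[0,1]$, where
$$\delta=2^{-n-1},\qquad X_j=\frac{\mathbf 1\{Y_j=b\}-p_j}{\sqrt{p_j(1-p_j)}}.$$
For $\kappa\ge1$, the densities $1+X_j/\sqrt\kappa$ show that $V^*_{\mathrm{SA},\rho/\kappa}\le1/2-\delta/\sqrt\kappa$ at the initial state.

Under any coupling, $EX_iX_j\le2^{-|i-j|}$, so the average of the $X_j$ has variance at most $3/n$. By Cauchy–Schwarz and Lemma 1(a), the uniform policy gives $V^*_\vee\ge1/2-\delta\sqrt{3/n}$.

For $\kappa=n/12$, the two values differ by more than $\varepsilon=4^{-n}$. Hence Theorem 2 fails with $\kappa=\frac1{24}\log_2(1/\varepsilon)$.

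### 6.2 A Four-State Instance

Theorems 4 and 5 use the same MDP. The initial state pays 0. From it, action 1 leads to a *risky* state, and the other actions lead to an absorbing *safe* state. The risky state pays 1. There each action either stays or *fails*, and failure leads to an absorbing state that pays 0. Any further states are isolated.

Only the coupling $J$ at the risky state is unknown. The optimal value there is $\mathsf V(r(J))$, where
$$r(J)=\min_{\pi\in\Delta(\mathcal A)}\max_{K\in\mathcal B(J)}\sum_a\pi(a)K(a\text{ fails}),\qquad\mathsf V(x)=\frac1{1-\gamma+\gamma x}.$$
We will use the identity $\mathsf V(x)-\mathsf V(y)=\gamma(y-x)\mathsf V(x)\mathsf V(y)$.

**Lemma 3.** Let $\gamma\ge1/2$ and $\mathsf V(r(J))-\mathsf V(r(J'))>8\varepsilon$. Suppose that the marginals of $J$ and $J'$ on each set of at most $m$ actions are within $\delta$ in total variation. Then $N_m(\varepsilon)\ge1/(2\delta)$, which is infinite if $\delta=0$.

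*Proof.* Choose the safe reward so that the safe value is the midpoint of the two risky values. An $\varepsilon$-optimal policy must start with action 1 with probability above $1/2$ under $J$, and below $1/2$ under $J'$. A successful algorithm therefore has transcript laws at total variation distance at least $1/2$. Coupling the queries one at a time bounds this distance by $N\delta$. ∎

## 7 Conclusion and Future Work

The advantage of an action-unaware adversary depends on how the outcomes of different actions are coupled. A generative model can certify at most a logarithmic part of it, measured in the radius. Common random numbers recover all of it once $m$ passes a threshold that does not grow with the size of the MDP.

Several questions remain. We have not optimized the polynomial factor in Theorem 5 or tracked its dependence on $\rho$. Theorem 4 locates the KL threshold but gives no rate above it. The lower bounds in these two theorems need large action spaces, and the trade-off for small ones is open.

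# Supplementary Materials

We write $\mathrm{kl}(x,y)$ for the KL divergence between Bernoulli laws. Auxiliary symbols are local to each proof.

## A Proofs for the Generative Model

We fix a state and write $P_a=\overline P_{s,a}$.

### A.1 Proofs of Lemma 1 and Theorem 1

**Part (a).** Marginalization does not increase $h_t$. Hence $\max_ah_t(K_a\|P_a)\le h_t(K\|J_s)$, which gives $\mathcal P_s(J)\subseteq\mathcal P_s^\vee$.

Conversely, let $Q\in\mathcal P_s^\vee$, and let $L_a$ be the random variable $dQ_a/dP_a$ under $P_a$. The function $\varphi(t)=\max_aE(L_a-t)_+$ is convex and piecewise linear. It equals $1-t$ for $t\le0$ and vanishes for large $t$. So $\varphi(t)=E(L-t)_+$ for a finitely supported $L\ge0$ with mean 1, and
$$Ef(L)=\int\max_ah_t(Q_a\|P_a)\,f''(dt)\le\rho .$$

Each $L_a$ is below $L$ in convex order. By Strassen (1965), the two can be coupled so that $E[L\mid L_a]=L_a$. Given $(L,L_a)$, draw $Y_a$ from $P_a$ conditioned on $dQ_a/dP_a=L_a$. Carry out these constructions independently over $a$, given $L$.

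Then $Y_a\sim P_a$ and $E[L\mid Y_a]=(dQ_a/dP_a)(Y_a)$. Let $J_s$ be the law of $Y$, and set $dK/dJ_s=E[L\mid Y]$. Then $K_a=Q_a$ for all $a$, and $K\in\mathcal B(J_s)$ by Jensen's inequality.

**Part (b).** Let $K\in\mathcal B(J_s)$, and let $\ell\in\mathcal L$ be the nonincreasing rearrangement of $dK/dJ_s$. The rearrangement inequality gives $E_Kw(a,Y_a)\ge\int\ell F_a^{-1}$ for each $a$. With part (a), this proves "$\ge$" in (4.1).

Next, let $U$ be uniform on $[0,1]$. Choose $Y_a\sim P_a$ as a function of $U$ with $w(a,Y_a)=F_a^{-1}(U)$, and let $J(v)_s$ be the law of $Y$. For $\ell\in\mathcal L$, the density $E[\ell(U)\mid Y]$ is feasible by Jensen's inequality. Thus $\mathcal T^\pi_{J(v)}v(s)$ is at most the right side of (4.1). By part (a), it is at least $\mathcal T_\vee^\pi v(s)$. So all three quantities agree. ∎

**Theorem 1.** The inequality follows from part (a). By part (b), $V^*_\vee$ is a fixed point of $\mathcal T^*_{J^*}$ for $J^*=J(V_\vee^*)$, so $V^*_{J^*}=V^*_\vee$. The output of an algorithm has the same law under $J$ and $J^*$. Soundness under $J^*$ gives the last claim. ∎

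### A.2 Proof of Theorem 2

The first inequality is the set inclusion. For the second, let $\delta=\varepsilon/H^2$ and $n_0=\lceil\log_2(1/\delta)\rceil$. Suppose that $D_f(Q_a\|P_a)\le\rho/\kappa$ for all $a$.

If $\mathrm{TV}(Q_a,P_a)\le\delta$, put $Q_a'=P_a$. Otherwise, define $Q'_a$ by clipping $L_a=dQ_a/dP_a$ to the interval $[l,u]$ determined by $E(l-L_a)_+=E(L_a-u)_+=\delta$. In both cases,
$$\mathrm{TV}(Q_a,Q_a')\le\delta,\qquad h_t(Q_a'\|P_a)=\big(h_t(Q_a\|P_a)-\delta\big)_+ .$$

For $B\subseteq\mathcal S$, put $d(a,B)=Q_a(B)-P_a(B)$. For $t\ge1$,
$$h_t(Q_a\|P_a)=\max_B\big[d(a,B)-(t-1)P_a(B)\big].$$
Divide the pairs $(a,B)$ with $d(a,B)>\delta$ into at most $n_0$ classes, according to the interval $(2^{-j},2^{1-j}]$ that contains $d(a,B)$. In class $j$, let $(a_j,B_j)$ minimize $P_a(B)/d(a,B)$.

If $h_t(Q_a'\|P_a)>0$, then the maximizing pair $(a,B)$ lies in some class $j$, and
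$$h_t(Q_a\|P_a)=d(a,B)\Big(1-\frac{(t-1)P_a(B)}{d(a,B)}\Big)\le2d(a_j,B_j)\Big(1-\frac{(t-1)P_{a_j}(B_j)}{d(a_j,B_j)}\Big)\le2h_t(Q_{a_j}\|P_{a_j}).$$
The actions $a_j$ do not depend on $t$. Summing over $j$ and integrating gives
$$\int_{[1,\infty)}\max_ah_t(Q_a'\|P_a)\,f''(dt)\le2n_0\rho/\kappa=\rho/2 .$$
For $t<1$, the same argument applies with $d(a,B)=P_a(B)-Q_a(B)$ and with $1-t$ in place of $t-1$. Hence $Q'\in\mathcal P_s^\vee$.

For $v=V^\pi_{\mathrm{SA},\rho/\kappa}$, it follows that $\mathcal T_\vee^\pi v\le v+\delta H$. Iterating gives $V_\vee^\pi\le v+\delta H^2$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** For $\ell\in\mathcal L$, let $\Phi(p)=\int_0^p\ell$. Then
$$\int_0^1\ell F_a^{-1}=\int_0^H\big(1-\Phi(F_a(x))\big)\,dx .$$
Suppose that $\mathrm{kl}(\hat p,p)\le\tau$, and put $p^+=\max\{p,\hat p\}$. We have $\mathrm{kl}(\hat p,p)\ge(p-\hat p)^2/(2p^+)$. Since $\Phi$ is concave with $\Phi(0)=0$,
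$$|\Phi(\hat p)-\Phi(p)|\le\Phi(p^+)\min\big\{1,\sqrt{2\tau/p^+}\big\}.$$
When $p$ is the nominal probability of an event, the left side is at most $\omega$. For general $f$, this holds because either $p=\hat p=0$ or $p^+\ge\mathfrak p_\wedge$. For $f_k$, Hölder's inequality gives $\Phi(p^+)\le\min\{1,\Lambda(p^+)^{1/k^*}\}\le(\Lambda^{k^*}p^+)^{1/\bar k}$, and the second factor is at most $(2\tau/p^+)^{1/\bar k}$.

Let $v\in[0,H]^{\mathcal S}$ be independent of the samples at $s$. Apply the Chernoff bound to the at most $|\mathcal S||\mathcal A|$ sublevel sets of the functions $w(a,\cdot)$. Except with probability $2|\mathcal S||\mathcal A|e^{-n\tau}$,
$$\sup_\pi|\hat{\mathcal T}_\vee^\pi v(s)-\mathcal T_\vee^\pi v(s)|\le H\omega. \tag{A.1}$$

Let $\hat v^{s,u}$ be the fixed point of the empirical optimal operator with coordinate $s$ replaced by the constant $u$. It is independent of the samples at $s$ and 1-Lipschitz in $u$. Also $\hat v=\hat v^{s,\hat v(s)}$.

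Apply (A.1) to $\hat v^{s,u}$ for all $s$ and all $u\in\{0,H/n,\dots,H\}$. With probability at least $1-\eta$,
$$\sup_\pi\|\hat{\mathcal T}_\vee^\pi\hat v-\mathcal T_\vee^\pi\hat v\|_\infty\le H\omega+H/n\le2H\omega .$$
So $\hat v$ is within $2H\omega$ of both $\mathcal T_\vee^*\hat v$ and $\mathcal T_\vee^{\hat\pi}\hat v$. Contraction gives the two bounds.

**Lower bound.** Take one absorbing state. At every other state, each action either stays or is absorbed. In the baseline instance all actions have the same parameter $p$, so $V_\vee^*=V^*_{\mathrm{SA},\rho}$. An alternative instance changes the parameter of one pair $(s,a)$ to $p'$, and there $V^*_\vee\ge V^*_{\mathrm{SA},\rho}$.

If the values at $s$ differ by more than $2\varepsilon$, the chain rule for KL divergence forces at least $\mathrm{kl}(3/4,1/4)/\mathrm{kl}(p,p')$ expected queries of $(s,a)$ under the baseline. We sum this over the pairs. Put $x=20\varepsilon/H^2$ and consider two constructions.

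*First construction.* The absorbing state pays 0 and the others pay 1. The parameter is the absorption probability, with $(\Lambda-1)p^{1/k^*}=2x$ and $\Lambda(p')^{1/k^*}=x$. The density $1-2x+(2x/p)\mathbf 1\{\text{absorbed}\}$ is feasible, so the baseline value is at most $\mathsf V(2x)$. By Hölder's inequality, the alternative value is at least $\mathsf V(x)$. The gap is at least $xH^2/8>2\varepsilon$, and $\mathrm{kl}(p,p')\le Cx^{k^*}$.

*Second construction.* The absorbing state pays 1 and the others pay 0. The parameter is the probability of staying, with $p=\Lambda^{-k^*}$ and $p'=p(1-x)^{k^*}$. In the baseline, the adversary can prevent absorption, so the value is 0. In the alternative, absorption has probability at least $x$ by Hölder's inequality. The value is then at least $\gamma xH\mathsf V(x)>2\varepsilon$, and $\mathrm{kl}(p,p')\le Cx^2$. ∎

## B Proofs for Common Random Numbers: KL Case

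### B.1 Proof of Proposition 1

Fix $s$, $\pi$ and $v\in[0,H]^{\mathcal S}$. The variable $Z=H^{-1}\sum_a\pi(a|s)w(a,Y_a)\in[0,1]$ has the same first $m$ moments under $J_s$ and $J_s'$. Let $X=EZ-Z$ and $\sigma^2=EX^2$. Let $\psi$ and $\tilde\psi$ be the log moment generating functions of $X$ under the two laws. KL duality (Iyengar, 2005) states that
$$\max_{K\in\mathcal B(J_s)}E_KX=\inf_{\lambda>0}\lambda\big(\psi(1/\lambda)+\rho\big). \tag{B.1}$$

Given $\lambda$, put $\lambda'=\lambda+12/m$ and $t=1/\lambda'\le m/12$. The tilted density $e^{uX-\psi(u)}$ is at least $e^{-u}$, so $\psi''(u)\ge e^{-u}\sigma^2$. The derivative of $\lambda\psi(1/\lambda)$ is $-\int_0^{1/\lambda}u\psi''(u)\,du$. Hence
$$\lambda\psi(1/\lambda)-\lambda'\psi(t)\ge6\sigma^2t^2e^{-t}/m .$$
Under both laws, $|EX^j|\le\sigma^2$ for $j\ge2$, and $Ee^{tX}\ge1$. Expanding the exponential gives
$$\lambda'\big(\tilde\psi(t)-\psi(t)\big)\le2\sigma^2t^me^t/(m+1)!.$$
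Since $m!\ge(m/e)^m$, the second bound is at most $48m^{-2}(e^{7/6}/12)^m<1$ times the first. Therefore $\lambda'\tilde\psi(1/\lambda')\le\lambda\psi(1/\lambda)$.

By (B.1) and symmetry, $|\mathcal T_J^\pi v(s)-\mathcal T_{J'}^\pi v(s)|\le12\rho H/m$. Contraction completes the proof. ∎

### B.2 Proof of Theorem 4

**Upper bound.** Restricting (B.1) to $\lambda\ge\lambda_0$ changes it by at most $\lambda_0\rho$. On this range, $\lambda\log Ee^{-Z/\lambda}$ is $e^{1/\lambda_0}$-Lipschitz in $J_s$ for total variation. Hence $\sup_{R,\pi}\|V_J^\pi-V_{J'}^\pi\|_\infty$ is continuous in $(J,J')$.

By Proposition 1, this function is at most $\varepsilon/4$ when the marginals of order at most $m$ agree. By compactness, it is at most $\varepsilon/2$ when they are within some $\iota>0$. Estimate all these marginals within $\iota/2$. Choose any coupling within $\iota/2$ of the estimates, and return its optimal policy.

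**Lower bound.** Let $d=\lfloor\rho H^2/(800\varepsilon)\rfloor\ge m$ and $x=\rho/(8d)$. Then $100\varepsilon/H^2\le x\le1/H$. Use $n=8d$ actions, and let any further actions copy action 1. We identify a coupling with the law of the set of failing actions.

Let $u_j$ be the uniform law on sets of size $j$. The probability under $u_j$ of any pattern on $d$ actions is a polynomial in $j$ of degree at most $d$. By Lagrange interpolation, $u_n$ has the same marginals of order $d$ as $\sum_{j=0}^dl_ju_j$, where
$$l_j=\prod_{0\le i\le d,\ i\ne j}\frac{n-i}{j-i},\qquad\sum_j|l_j|\le\frac{(2n)^d}{d!}\le e^{4d}.$$
Move the negative terms to the side of $u_n$ and normalize. This gives laws $\nu$ and $\nu'$ with equal marginals of order $d$. Under $\nu$, at most $d$ of the $n$ actions fail. Under $\nu'$, all actions fail with probability at least $e^{-4d}$. Put
$$\delta=xe^{-4d},\qquad J=(1-\delta)u_0+\delta\nu,\qquad J'=(1-\delta)u_0+\delta\nu' .$$

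Under $J'$, making total failure have probability at least $x$ costs at most $x\log e^{8d}=\rho$. Hence $r(J')\ge x$.

Under $J$, suppose that a feasible $K$ gives probability $y\ge x$ to the event that some action fails. Data processing gives $\rho\ge y\log(y/(e\delta))\ge3dy$, so $y\le8x/3$. The uniform policy on the $n$ actions then shows that $r(J)\le x/3$.

Finally, $\mathsf V(x/3)-\mathsf V(x)\ge xH^2/12>8\varepsilon$, and Lemma 3 applies. ∎

## C Proofs for Common Random Numbers: $f_k$ Upper Bound

### C.1 Proof of Lemma 2

**Step 1: A polynomial test for the mean.** We work in complex $L^2(\theta)$, with $\langle g,h\rangle=E[\bar gh]$. Fix a scale $\lambda>0$ and an integer $t\ge1$. For a center $c\in\mathbb R$, put
$$y_c(x)=(x-c)/\lambda,\qquad\omega_c=1+iy_c .$$
Let $\mathsf Rg=2Eg-g$ and $U_cg=\mathsf R(g\bar\omega_c/\omega_c)$. Both maps are unitary, and $\mathsf R^2=I$. Define
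$$\phi_c=\frac1t\sum_{j=0}^{t-1}U_c^j1,\qquad\psi_c=\phi_c/\omega_c,\qquad A_c=E\psi_c .$$
Each application of $\mathsf R$ raises the degree in $\theta$ by at most one. So $A_c$ is a polynomial of degree at most $t$. Also $|A_c|\le\|\psi_c\|\le\|\phi_c\|\le1$ and $\|U_c\phi_c-\phi_c\|\le2/t$. We claim that
$$|A_c-1|\le\frac{\sigma+t|\mu-c|}\lambda, \tag{C.1}$$
$$|A_c|\,|\mu-c|\le\frac{\lambda+\sigma}t, \tag{C.2}$$
$$|\langle\psi_c,\psi_{c'}\rangle|\le\frac{2\lambda}{t|c-c'|}\qquad(c\ne c'). \tag{C.3}$$
We drop the subscript $c$ in proving the first two.

For (C.1), direct calculation gives $U\omega=\omega-2iEy$. Hence $\|U^j1-\omega\|\le\|y\|+2j|Ey|$. Averaging over $j$ gives $\|\phi-\omega\|\le\sigma/\lambda+t|Ey|$. Since $|\omega|\ge1$, we have $|A-1|\le\|\phi-\omega\|$.

For (C.2), note that
$$\mathsf R(U\phi-\phi)=\bar\omega\psi+\omega\psi-2E\phi=2(\psi-E\phi).$$
So $\|\psi-E\phi\|\le1/t$. This implies $\|\psi-A\|\le1/t$ and $|E[y\psi]|=|E\phi-A|\le1/t$. Now apply Cauchy–Schwarz to
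$$A\,Ey=E[y\psi]-E[(y-Ey)(\psi-A)].$$

For (C.3), unitarity of $\mathsf R$ gives
$$\langle U_c\phi_c,U_{c'}\phi_{c'}\rangle-\langle\phi_c,\phi_{c'}\rangle=E\big[(\omega_c\bar\omega_{c'}-\bar\omega_c\omega_{c'})\bar\psi_c\psi_{c'}\big]=\frac{2i(c'-c)}\lambda\langle\psi_c,\psi_{c'}\rangle .$$
The left side has modulus at most $4/t$.

**Step 2: One round.** Let $c$ range over the multiples of $\lambda/(4t)$ in $[0,H]$. Take any $n$ of these points, and choose unit complex numbers $e_c$ with $e_cA_c=|A_c|$. By (C.3),
$$\Big(\sum_c|A_c|\Big)^2\le\Big\|\sum_ce_c\psi_c\Big\|^2\le n\Big(1+16\sum_{j\le n}\frac1j\Big)\le17n\log(en).$$
So the $n$th largest value of $|A_c|^2$ is at most $17\log(en)/n$. Over the whole grid, $\sum_c|A_c|^4\le C_0$ for an absolute constant $C_0$.

A *round* outputs $c$ with probability $|A_c|^{r+4}/C_0$, and passes with the remaining probability. These probabilities are real polynomials of degree at most $(r+4)t$. By (C.2),
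$$\sum_c\frac{|A_c|^{r+4}}{C_0}|c-\mu|^r\le\Big(\frac{\lambda+\sigma}t\Big)^r. \tag{C.4}$$
If $\sigma\le\lambda/4$, then (C.1) gives a grid point with $|A_c|\ge1/2$. In that case the round produces an output with probability at least $p_0=2^{-r-4}/C_0$.

**Step 3: Unknown variance.** Run rounds $j=1,\dots,T$ with $\lambda_j=4\tau j^6$ and $t_j=\lceil T/j^2\rceil$, stopping at the first output. If all rounds pass, round $T+1$ outputs the median of $2r+1$ samples from $\theta$, rounded down to a multiple of $\tau/T$.

Let $q_z(\theta)$ be the probability of the output $z$. Since $\sum_jt_j\le3T$, its degree is at most $3(r+4)T+2r+1$. There are at most $4T(1+H/\tau)$ possible outputs.

By Chebyshev's inequality, the median is more than $u\sigma$ from $\mu$ with probability at most $2^{2r+1}u^{-2r-2}$. Together with (C.4), this shows that each round $j\le T+1$, once reached, contributes at most $C_r((\lambda_j+\sigma)j^2/T)^r$ to the $r$th moment.

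Let $j_0=\lceil(1+\sigma/\tau)^{1/6}\rceil$. For $j\ge j_0$ we have $\sigma\le\lambda_j/4$, so round $j$ is reached with probability at most $(1-p_0)^{(j-j_0)_+}$. The $r$th moment is therefore at most
$$C_r(\tau/T)^r\sum_{j\ge1}(1-p_0)^{(j-j_0)_+}\max\{j,j_0\}^{8r}\le C_r'(\tau/T)^rj_0^{8r+1}.$$
Since $8r+1\le9r$ and $j_0^9\le2^9(1+\sigma/\tau)^{3/2}$, the lemma follows. ∎

### C.2 Proof of Proposition 2

Note that $\alpha H\le1$, $H\le m_\star^2$ and $1/\alpha\le9m_\star^2$.

**Step 1: An auxiliary variable.** Given $Y\sim J_s$, let $Z$ and $\sigma_Y^2$ be the mean and variance of $w(a,Y_a)$ for $a\sim\pi$. Let $\theta_Y$ be the conditional law of an average of $b$ independent copies. It has mean $Z$ and variance $\sigma_Y^2/b$, and it is supported on a known finite set.

Apply Lemma 2 with $\tau=\sqrt{H/b}$ and the least even $r\ge4k^*$. Let $\hat Z$ have conditional law $(q_z(\theta_Y))_z$ given $Y$. The algorithm never samples $\hat Z$. With $\beta=1/(T\sqrt b)$, we can write
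$$|\hat Z-Z|=\zeta\,\beta\sqrt H\,(1+\sigma_Y/\sqrt H)^{3/2},\qquad\|\zeta\|_r\le C .$$

Let $L=L(Y,\hat Z)$ be a density with $\|L\|_k\le\Lambda$, and let $K$ be the law of $Y$ after reweighting by $L$. Then $K\in\mathcal B(J_s)$ by Jensen's inequality. We have $\zeta u^{3/2}\le\zeta^4+u^2$ for $u\ge0$, and $E[L\zeta^4]\le C$ by Hölder's inequality. Also $E_K\sigma_Y^2\le\mathrm{Var}_{\pi,K}(w)$. Hence
$$\big|E[L\hat Z]-E_{\pi,K}w\big|\le\frac{C\beta}{\sqrt H}\big(H+\mathrm{Var}_{\pi,K}(w)\big)\le\frac\alpha4\big(H+\mathrm{Var}_{\pi,K}(w)\big), \tag{C.5}$$
provided that $T\sqrt b\ge C_1m_\star$ for a suitable $C_1$.

Take $T=\lceil C_2m_\star^2/m\rceil$ and $b=\lceil(C_1m_\star/T)^2\rceil$, where $C_2=2C_rC_1^2$. Let $d\le C_rT$ be the degree bound in Lemma 2. Then $db\le m/2+C_rT$. For $m\ge Cm_\star$, this gives $db+1\le m$. Moreover, $d\le C(1+m_\star^2/m)$ and $|G|\le Cm_\star^3$.

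**Step 2: Estimating its law.** Make $q_z$ homogeneous of degree $d$ by multiplying its terms by powers of $\sum_x\theta(x)$. By the polarization identity, the function
$$u_z(x_1,\dots,x_d)=\frac1{d!}\sum_{\emptyset\ne I\subseteq[d]}(-1)^{d-|I|}|I|^d\,q_z\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big)$$
has mean $q_z(\theta)$ under $\theta^{\otimes d}$. Since $0\le q_z\le1$ on the simplex, $|u_z|\le2^dd^d/d!\le(2e)^d$.

Query an action $a$ together with $db$ actions drawn independently from $\pi$. Group the latter into $d$ blocks of size $b$. Given $Y$, the block averages $W=(W_1,\dots,W_d)$ of $w$ are independent with law $\theta_Y$. So $u_z(W)$ and $u_z(W)e^{-\alpha w(a,Y_a)}$ are unbiased for
$$p(z)=P(\hat Z=z),\qquad x_a(z)=E\big[\mathbf 1\{\hat Z=z\}e^{-\alpha w(a,Y_a)}\big].$$
Make $C(|G|/\iota)^2(2e)^{2d}\log(4|G||\mathcal A|/\eta)$ such queries for each action. By Hoeffding's inequality, followed by an $\ell_1$ projection onto the simplex, we obtain a probability vector $\hat p$ and vectors $\hat x_a$ with
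$$\|\hat p-p\|_1\le\iota,\qquad\max_a\|\hat x_a-x_a\|_1\le\iota$$
with probability at least $1-\eta$. We use the parameters
$$t=\frac{\alpha^2}{16},\qquad t_0=\frac{t\min\{1,\Lambda-1\}}3,\qquad B=\Big(\frac{\Lambda^k}{t_0}\Big)^{1/(k-1)},\qquad\iota=\Big(\frac{t_0}B\Big)^k .$$
Since $1/\iota\le Cm_\star^C$, the number of queries is as claimed.

**Step 3: Stability of the ball.** Let $\mathcal D(p)$ be the set of densities $\ell$ with respect to $p$ such that $\|\ell\|_{L^k(p)}\le\Lambda$. Suppose that $\|p_1-p_2\|_1\le\iota$ and $\ell\in\mathcal D(p_1)$. Put
$$\ell^\flat=(1-t)\min\{\ell,B\},\qquad t'=1-E_{p_2}\ell^\flat,\qquad\ell'=\ell^\flat+t' .$$
We have $E_{p_1}(\ell-B)_+\le\Lambda^kB^{1-k}=t_0$ and $B\iota\le B\iota^{1/k}=t_0$. It follows that $0\le t'\le t+2t_0$ and
$$\|\ell'\|_{L^k(p_2)}\le(1-t)(\Lambda+t_0)+t+2t_0\le\Lambda .$$
Thus $\ell'\in\mathcal D(p_2)$. Also $\|p_1\ell-p_2\ell'\|_1\le(t+t_0)+B\iota+t'\le4t$.

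**Step 4: The response.** Let $\hat\ell$ minimize $\sum_z\hat p(z)\ell(z)z$ over $\mathcal D(\hat p)$. Output $\hat x(a)=\sum_z\hat\ell^\flat(z)\hat x_a(z)$, clipped to $[e^{-1},1]$.

Let $\ell'=\hat\ell^\flat+t'\in\mathcal D(p)$ be the density given by Step 3. Let $K$ be the law of $Y$ after reweighting by $\ell'(\hat Z)$. Then $E_Ke^{-\alpha w(a,Y_a)}=\sum_z\ell'(z)x_a(z)$. This lies in $[e^{-1},1]$ and is within $B\iota+t'\le2t\le\alpha^2/3$ of $\hat x(a)$.

Applying Step 3 in both directions gives
$$E[\ell'(\hat Z)\hat Z]\le\min_{\ell\in\mathcal D(p)}E[\ell(\hat Z)\hat Z]+8tH .$$
Let $K'\in\mathcal B(J_s)$ have density $L'$. Then $E[L'\mid\hat Z]\in\mathcal D(p)$, so this minimum is at most $E[L'\hat Z]$.

Finally, $e^u\ge1+u+u^2/3$ for $u\ge-1$, and $\log(1+u)\ge3u/4$ on $[0,1/3]$. Therefore $\pm(\mathcal E^\pm-Ew)\ge\frac\alpha4\mathrm{Var}(w)$ under any law. Using (C.5) twice,
$$\mathcal E^-_{\pi,K}\le E[\ell'(\hat Z)\hat Z]+\frac{\alpha H}4\le E[L'\hat Z]+\frac{3\alpha H}4\le\mathcal E^+_{\pi,K'}+\alpha H .$$
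Minimizing over $K'$ completes the proof. ∎

### C.3 Proof of Theorem 5, Part 2

The operators $\mathcal T_\pm^\pi$ are monotone $\gamma$-contractions of $[0,H]^{\mathcal S}$. Let $V_\pm^\pi$ be their fixed points.

**Step 1: The accumulated variance.** We claim that
$$V_+^\pi\le V_J^\pi+2\alpha H^2,\qquad V_-^\pi\ge V_J^\pi-2\alpha H^2. \tag{C.6}$$
Let $g(x)=(e^{\alpha x}-1)/\alpha\ge x$. For $R\in[0,1]$ and $x\in[0,H]$, convexity gives $g(R+\gamma x)\le e^{\alpha H}R+\gamma g(x)$.

Take $v=V_+^\pi$, and let $K$ be a worst-case law for $V_J^\pi$ at each state. Then
$$g(v(s))\le E_{\pi,K}g(w)\le E_{\pi,K}\big[e^{\alpha H}R+\gamma g(v(Y_a))\big].$$
Iterating gives $v\le g(v)\le e^{\alpha H}V_J^\pi$.

Next take $v=V_-^\pi$, and let $K$ attain the minimum in $\mathcal T_-^\pi v$. Then $g(H-v(s))=E_{\pi,K}g(H-w)$, and $H-w=(1-R)+\gamma(H-v(Y_a))$. The same iteration gives $H-v\le e^{\alpha H}(H-V_J^\pi)$. Since $e^{\alpha H}-1\le2\alpha H$, both claims follow.

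**Step 2: One update.** Fix $s$ and $v$, and let $\pi^*$ be optimal for $J$. Run exponential weights over $\mathcal A$ for $I=\lceil5\alpha^{-4}\log(2|\mathcal A|)\rceil$ rounds. In round $i$, the loss vector $\hat x_i$ is the output of Proposition 2 at the current weights $\pi_i$. Assume that all these calls succeed.

For any losses in $[0,1]$, the average regret is at most $\sqrt{\log|\mathcal A|/(2I)}\le\alpha^2/3$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So the round $i$ with the least loss satisfies
$$\langle\pi_i,\hat x_i\rangle\le\exp\big(-\alpha\mathcal T_-^{\pi^*}v(s)\big)+2\alpha^2/3 .$$
Set $\pi_s=\pi_i$ and $u_s=-\alpha^{-1}\log\langle\pi_i,\hat x_i\rangle-2\alpha H$. The function $\alpha^{-1}\log$ is $(e/\alpha)$-Lipschitz on $[e^{-1},\infty)$. The last display and Proposition 2 therefore give
$$\mathcal T_-^{\pi^*}v(s)-4\alpha H\le u_s\le\mathcal T_+^{\pi_s}v(s). \tag{C.7}$$

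**Step 3: Value iteration.** Start from $v=0$ and any policy $\hat\pi$. In each sweep, compute $(u_s,\pi_s)$ at every state from the current $v$. Wherever $u_s>v(s)$, replace $v(s)$ by $\min\{u_s,H\}$ and $\hat\pi(\cdot|s)$ by $\pi_s$.

By monotonicity and the right side of (C.7), the inequality $v\le\mathcal T_+^{\hat\pi}v$ is preserved. Hence $v\le V_+^{\hat\pi}$. By the left side, after $\lceil H\log(1/\alpha)\rceil$ sweeps we have $v\ge V_-^{\pi^*}-5\alpha H^2$. With (C.6),
$$V_J^*-7\alpha H^2\le v\le V_J^{\hat\pi}+2\alpha H^2 .$$
Since $9\alpha H^2=\varepsilon$, both accuracy claims hold.

There are at most $C|\mathcal S|m_\star^C\log(2|\mathcal A|)$ calls to Proposition 2, each with fresh samples. A union bound over them gives the stated number of queries. ∎

## D Proofs for Common Random Numbers: $f_k$ Lower Bound

We prove part 1 of Theorem 5. Write $q=k^*$ and define
$$\mathcal U(X)=\min_{z\in\mathbb R}\big\{z+\Lambda\|(X-z)_+\|_q\big\}.$$
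The minimum is attained because $\Lambda>1$. By Duchi and Namkoong (2021, Lemma 1), $\mathcal U(X)$ is the largest mean of $X$ over the $f_k$ ball. The functional is $\Lambda$-Lipschitz in $L^q$, and $\mathcal U(a+bX)=a+b\,\mathcal U(X)$ for $b\ge0$.

**Step 1: Two laws that differ only at high frequencies.** Let $X_0$ have density $p_0(x)\propto(1+x^2)^{-q-1}$, and let $z_0$ attain $\mathcal U(X_0)$. Fix a nonzero smooth function $h\ge0$ supported in $(1,2)$. For a complex number $b\ne0$, put
$$\chi(x)=b\int h(\omega)e^{i\omega(x-z_0)}\,d\omega .$$
This function is entire, decays rapidly on horizontal strips, and has integral zero. Inserting the factor $e^{-\epsilon(x-z_0)}$ and letting $\epsilon\downarrow0$ gives
$$\int\chi(x)(x-z_0)_+^q\,dx=b\,\Gamma(q+1)e^{i\pi(q+1)/2}\int h(\omega)\omega^{-q-1}\,d\omega\ne0 .$$
Choose $b$ so that this number is negative and $|\chi|\le p_0$ on $\mathbb R$. Let $X_1$ have density $p_0+\operatorname{Re}\chi$. Using $z_0$ in the definition of $\mathcal U(X_1)$ shows that
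$$c_0:=\mathcal U(X_0)-\mathcal U(X_1)>0 .$$
Both variables lie in $L^{2q}$, and their laws depend only on $k$ and $\rho$.

**Step 2: The couplings.** Let $M=c_0m_\star/300$. Choose $\varphi\in(0,\pi/4]$ with $\sin^2\varphi=1/H$, and put
$$\theta(x)=\sin^2(\varphi+x/M).$$
Under $J_i$, draw $X_i$, and let the actions fail independently with probability $\theta(X_i)$. Let $Z_i$ be the fraction of actions that fail. By convexity and symmetry, the uniform policy is optimal at the risky state, so $r(J_i)=\mathcal U(Z_i)$.

Let $B$ be a large constant. By choosing the constants in the hypotheses on $\varepsilon$ and $|\mathcal A|$, we may assume that $M\ge B\sqrt H$ and $|\mathcal A|\ge B^2M^2$. Put $\beta=\sin(2\varphi)/M$, so that $1\le\beta M\sqrt H\le2$. Taylor's formula gives
$$|\theta(x)-1/H-\beta x|\le x^2/M^2 .$$
By Bernstein's inequality, the conditional $L^q$ norm of $Z_i-\theta(X_i)$ given $X_i$ is at most $C(\sqrt{\theta(X_i)/|\mathcal A|}+1/|\mathcal A|)$. Also $\sqrt{\theta(x)}\le H^{-1/2}+|x|/M$. Together these give
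$$\|Z_i-1/H-\beta X_i\|_q\le C\beta/B .$$
For large $B$, it follows that $r(J_0)-r(J_1)\ge c_0\beta/2$ and $r(J_i)\le2/H$. Hence
$$\mathsf V(r(J_1))-\mathsf V(r(J_0))\ge\frac12\cdot\frac{c_0\beta}2\cdot\frac{H^2}9\ge\frac{c_0H^{3/2}}{36M}>8\varepsilon .$$

**Step 3: The information in one query.** Fix an event that depends on at most $m$ actions, and let $g(x)$ be its probability given $X_i=x$. Then $g$ is entire and periodic. For $y\ge0$,
$$|g(x+iy)|\le\big(|\theta(x+iy)|+|1-\theta(x+iy)|\big)^m=\cosh(2y/M)^m .$$
The function $e^{-ix}\chi(x)$ has only nonnegative frequencies. Shifting its argument by $iy$ therefore amounts to convolution with the Poisson kernel, so
$$\|\chi(\cdot+iy)\|_1\le e^{-y}\|\chi\|_1\le e^{-y}.$$
The probabilities of the event under $J_0$ and $J_1$ differ by at most $|\int\chi g|$. Moving the contour to $\mathbb R+iy$ bounds this by
$$e^{-y}\cosh(2y/M)^m\le\exp\Big(-y+\min\Big\{\frac{2my}M,\frac{2my^2}{M^2}\Big\}\Big).$$
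If $m<M/2$, letting $y\to\infty$ shows that the marginals agree exactly. For every $m$, taking $y=M^2/(4m)$ bounds their total variation distance by $e^{-M^2/(8m)}$. Lemma 3 gives both claims. ∎
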